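\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Lp}[2]{\|#1\|_{L^{#2}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{\bf Sharp Simulation Requirements for Bayesian Synthetic Likelihood with Whitening and Shrinkage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian synthetic likelihood (BSL) replaces an intractable likelihood by a Gaussian density fitted to $n$ simulations of a $d$-dimensional summary statistic. Its cost is governed by the variance of the fitted log-density. Priddle, Sisson, Frazier and Drovandi bounded this variance from above for Gaussian summaries in two cases: no covariance shrinkage, and complete shrinkage with exactly uncorrelated summaries. In this article we give a non-asymptotic expansion that holds for every shrinkage level $\gamma\in[0,1]$, for every covariance matrix and for non-Gaussian summaries, and that allows $n<d$ under heavy shrinkage. For approximately whitened log-concave summaries it shows that the variance has exact order $(d+\gamma^2d^2)/n$, and it identifies the leading constant. It also gives a necessary and sufficient condition for linear scaling under complete shrinkage, which can fail after perfect whitening. Finally, for nearly whitened Gaussian summaries we find the exact asymptotic minimax error over all estimators of the log-likelihood, and show that whitening BSL attains it. The number of simulations required jumps from linear to quadratic in $d$ at an explicit level of residual correlation.
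\end{abstract}

\section{Introduction}

Many statistical models are easy to simulate from but have a likelihood that cannot be evaluated. Synthetic likelihood \citep{wood} handles such models by reducing the data to $d$ summary statistics and fitting a normal density to $n$ simulated copies of them. In Bayesian synthetic likelihood (BSL) this fit is repeated at each iteration of a Monte Carlo sampler \citep{price}. The sampler performs poorly when the fitted log-density is noisy, so $n$ is usually tuned until its standard deviation lies between $1$ and $2$ \citep{price,doucet}. The cost of BSL thus depends on how this variance grows with $d$.

Much of the noise comes from the covariance matrix. Remedies include the graphical lasso \citep{an} and the estimator of \citet{warton}, which multiplies each sample correlation by a factor $\gamma\in[0,1]$ \citep{ong}. \citet{fndk} give asymptotic theory for fixed $d$. \citet{priddle} proposed whitening BSL (wBSL), in which a fixed linear map approximately decorrelates the summaries before Warton shrinkage is applied. Their Theorem~1 states that, for Gaussian summaries and $n>d+4$, the variance of the log synthetic likelihood is
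\begin{equation}\label{eq:old}
\mathcal O\Big(\frac{d^2n^2}{(n-d)^3}\Big)\ \text{ if }\gamma=1,\qquad
\mathcal O\Big(\frac{dn^2}{(n-d)^3}\Big)\ \text{ if $\gamma=0$ and the covariance is diagonal}.
\end{equation}
This is the scaling result reported in the review of \citet{review}, and we know of no sharper one. It consists of upper bounds only. It does not cover $0<\gamma<1$, correlation left over after whitening, or non-Gaussian summaries, all of which occur when wBSL is used. It also leaves open whether some other estimator could manage with fewer simulations.

In this article we address each of these points. Theorem~\ref{thm:main} expands the log synthetic likelihood for all $\gamma$ and all covariance matrices, under moment and anti-concentration conditions. It yields the two-sided law $(d+\gamma^2d^2)/n$ with its leading constant, and a criterion for linear scaling. Theorem~\ref{thm:exact} replaces \eqref{eq:old} by identities, and proves that complete shrinkage of uncorrelated Gaussian summaries strictly reduces the variance in finite samples. Theorem~\ref{thm:minimax} shows that wBSL with a suitable $\gamma$ is asymptotically minimax among all estimators, including the constant.

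Several related results concern separate parts of the log-likelihood. \citet{cai} treat the log-determinant of an unshrunk Gaussian sample covariance matrix, with minimax bounds. \citet{elkaroui} use leave-one-out arguments to prove concentration of quadratic forms in the inverse of a sample covariance matrix shrunk towards a fixed target, and stress the sensitivity of such forms to elliptical dependence. Here the target is random, and we need the two parts jointly with an error smaller than their fluctuations. Our control of the inverse extends a negative-moment bound of \citet{mourtada} to shrunk matrices, using the small-ball method of \citet{mendelson}. Theorem~\ref{thm:minimax} is modelled on the theorem of \citet{pinsker}.

Section~\ref{sec:bsl} sets out BSL and states the variance results, and Section~\ref{sec:opt} treats optimality. Section~\ref{sec:ex} gives examples, including a comparison with published tuning results. A discussion follows, and all proofs are in the appendices.

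\section{Bayesian Synthetic Likelihood}\label{sec:bsl}

Fix a parameter value $\theta$, which we omit from the notation. Let $s_y\in\R^d$ be the observed summary, and let $s_1,\dots,s_n$ be i.i.d.\ simulated summaries with mean $\mu$ and positive-definite covariance $\Sigma$. In wBSL these are the summaries after multiplication by the whitening matrix, which we regard as fixed. Write $\mu_n$ and $\Sigma_n$ for the sample mean and the unbiased sample covariance. Warton shrinkage is the linear map
\[
T(Z)=\gamma Z+(1-\gamma)\diag(Z),\qquad \gamma\in[0,1],
\]
where $\diag(Z)$ is the diagonal part of $Z$. The log synthetic likelihood and its population version are
\[
\hat\ell_\gamma=\log\cN(s_y\mid\mu_n,T(\Sigma_n)),\qquad
\ell_\gamma=\log\cN(s_y\mid\mu,T(\Sigma)).
\]
Standard BSL is the case $\gamma=1$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle Y,Z\rangle=\tr(Y^\top Z)$.

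\subsection{General summaries}

We replace normality by the following condition.

\begin{assumption}\label{ass}
There are $K\ge1$ and $\alpha\in(0,1]$ such that $\xi=\Sigma^{-1/2}(s_1-\mu)$ satisfies
\[
\E|v^\top\xi|^{24}\le K^{24},\qquad \Pr(|v^\top\xi-a|\le t)\le(Kt)^\alpha
\]
for all unit vectors $v$, all $a\in\R$ and all $t>0$.
\end{assumption}

The condition involves only one-dimensional projections, and whitening does not affect it. Some anti-concentration is necessary, because $\hat\ell_\gamma$ is undefined with positive probability if a summary has an atom. We have not optimised the exponent $24$.

Let $P$ be the correlation matrix of $\Sigma$, let $\kappa=\|P\|$, and let $\beta\ge1$ be the smallest number such that
\[
\Var(\xi^\top Z\xi)\le\beta\|Z\|_F^2\quad\text{for all symmetric }Z.
\]
Gaussian summaries have $\beta=2$, and $\beta\le\max(2,K^4)$ if the summaries are an invertible affine image of independent variables. Every log-concave law satisfies Assumption~\ref{ass} with $\alpha=1$ and a universal $K$, and has $\beta\le8$ by Theorem~1.2 of \citet{letwin}.

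Standardise by setting $x^{(i)}=\diag(\Sigma)^{-1/2}(s_i-\mu)$ and $z=\diag(\Sigma)^{-1/2}(s_y-\mu)$, and let $x$ be a generic copy of $x^{(i)}$. With $A=T(P)$ and $u=A^{-1}z$, define
\begin{gather*}
g(x)=u^\top x+\tfrac12\big\langle uu^\top-A^{-1},\,T(xx^\top-P)\big\rangle,\qquad V=\Var g(x),\\
d_\gamma=d+\gamma^2d^2,\qquad
\Lambda=d_\gamma+\gamma^2(u^\top Pu)^2+(1-\gamma)^2\sum_{j}u_j^4 .
\end{gather*}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass} there is a constant $C$, depending only on $K$ and $\alpha$, such that for all $d$, $\Sigma$, $s_y$, $\gamma\in[0,1]$ and $n\ge C\sqrt{d_\gamma}$,
\[
\hat\ell_\gamma=\ell_\gamma+\frac1n\sum_{i=1}^n g(x^{(i)})+R_n,
\]
where $\E g(x)=0$, $V\le12\beta\kappa\Lambda$, and
\[
\text{\rm(a)}\ \ \E R_n^2\le\frac{C\Lambda^2}{n^2},\qquad\qquad
\text{\rm(b)}\ \ \Var R_n\le C\beta\kappa\Big(\frac{\Lambda^{3/2}}{n^2}+\frac{\Lambda^2}{n^3}\Big).
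\]
In particular, $\big|(\Var\hat\ell_\gamma)^{1/2}-(V/n)^{1/2}\big|\le(\Var R_n)^{1/2}$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. BSL is run with $n$ of order $V$, where (a) does not make $R_n$ small. Part (b) shows that its fluctuations can still be negligible. For example, uncorrelated Gaussian summaries have
\[
V=\tfrac12\Big\{d+(1-\gamma^2)\sum_jz_j^4+\gamma^2|z|^4\Big\},
\]
and $\Lambda\le10V$ whenever $|z|^2\ge d/2$. In that case $\Var\hat\ell_\gamma\sim V/n$ as soon as $n/\sqrt V\to\infty$.

To describe a typical observation, let $s_y$ be drawn from the model independently of the simulations, and put
\[
\bar\sigma^2=\E\Var(\hat\ell_\gamma\mid s_y),\qquad \bar V=\E V.
\]

\begin{corollary}\label{cor:law}
Let Assumption~\ref{ass} hold with $\beta\kappa\le M$. For all $d\ge d_0$, $\gamma\in[0,1]$ and $n\ge C\sqrt{d_\gamma}$,
\[
\bar\sigma^2=\frac{\bar V}{n}\Big\{1+\mathcal O\Big(\frac{d_\gamma^{1/4}}{\sqrt n}\Big)\Big\},
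\qquad \bar V\asymp d+\gamma^2d^2 ,
\]
where $d_0$, $C$ and the implied constants depend only on $K,\alpha,M$. If the $d$ summaries are independent, then
\begin{equation}\label{eq:indep}
\bar V=\sum_{j}\Big\{1+(\E x_j^3)^2+\tfrac14(\E x_j^4-1)^2\Big\}+\tfrac12\gamma^2d(d-1).
\end{equation}
\end{corollary}

Linear scaling therefore does not need a diagonal covariance. For bounded $\beta$, it is enough that whitening leaves the largest eigenvalue of $P$ bounded. It does need $\gamma=\mathcal O(d^{-1/2})$, and any fixed $\gamma>0$ has quadratic cost. Under complete shrinkage, the restriction on $\beta$ and $\kappa$ can be removed.

\begin{corollary}\label{cor:iff}
Let Assumption~\ref{ass} hold, with $\gamma=0$ and $n\ge C\sqrt d$, where $C=C(K,\alpha)$. Then $|\bar\sigma-(\bar V/n)^{1/2}|\le Cd/n$, and
\begin{equation}\label{eq:V0}
\bar V=\sum_{j,k}\Big\{\Cov(x_j,x_k)^2+\Cov(x_j,x_k^2)^2+\tfrac14\Cov(x_j^2,x_k^2)^2\Big\}.
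\end{equation}
Hence, as $d\to\infty$ with $n\ge d$ and $K,\alpha$ fixed, $\bar\sigma$ is bounded if and only if $\bar V=\mathcal O(n)$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. Whitening controls only the first of the three terms in \eqref{eq:V0}. Section~\ref{sec:t} shows that the third can dominate.

\subsection{Gaussian summaries}

In the two cases covered by \eqref{eq:old}, classical Wishart calculations give the variance exactly. Let $\psi_1$ be the trigamma function and, for $n>d+4$, put
\begin{align*}
F_{n,d}(Q)={}&\frac14\sum_{i=1}^d\psi_1\Big(\frac{n-i}2\Big)\\
&+\frac{(n-1)^2}{2(n-d-2)^2(n-d-4)}
\Big\{Q^2+\frac{2(nd+n+2)}{n(n-1)}Q-\frac{d(n-2d-5-2/n)}{n(n-1)}\Big\}.
\end{align*}

\begin{theorem}\label{thm:exact}
Let the summaries be Gaussian and let $Q=(s_y-\mu)^\top\Sigma^{-1}(s_y-\mu)$. For $n>d+4$, $\Var\hat\ell_1=F_{n,d}(Q)$. If $\Sigma$ is diagonal, then $\Var\hat\ell_0=\sum_jF_{n,1}(z_j^2)$ for all $n>5$, and
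\[
\Var\hat\ell_0<\Var\hat\ell_1\qquad\text{for every $d\ge2$, $n>d+4$ and $s_y$.}
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The first order in \eqref{eq:old} is attained when $Q\asymp d$, which is the typical size of $Q$. For bounded $Q$ and $n\ge2d$, however, $\Var\hat\ell_1$ is only $\mathcal O(d/n)$. The singularity at $n=d$ in the second bound is not real, since $\Var\hat\ell_0=\{1+\mathcal O(1/n)\}(d+\sum_jz_j^4)/(2n)$ uniformly in $d$ and $z$.

\section{Optimality of Whitening BSL}\label{sec:opt}

When whitening is imperfect, shrinkage lowers the variance at the price of a bias. To compare wBSL with other procedures we therefore use the mean squared error for the true log-likelihood. Let $\mathcal G(\delta)$ be the set of Gaussian laws whose correlation matrix satisfies $\|P-I\|_F\le\delta$, with arbitrary means and variances. For these laws the true log-likelihood is $\ell_1$. Define
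\[
\mathcal R(n,d,\delta)=\inf_{\tilde\ell}\ \sup_{\mathcal G(\delta)}\ \E\big\{\tilde\ell(s_1,\dots,s_n,s_y)-\ell_1\big\}^2 .
\]
The infimum is over all measurable functions, and $s_y,s_1,\dots,s_n$ are i.i.d.

\begin{theorem}\label{thm:minimax}
If $d\to\infty$, $d/n\to0$ and $\delta\to0$, then
\[
\mathcal R(n,d,\delta)=\{1+o(1)\}\Big\{\frac{2d}{n}+\frac{\delta^2d^2}{2(n\delta^2+d^2)}\Big\}.
\]
This risk is attained by $\hat\ell_\gamma$ with $\gamma=n\delta^2/(n\delta^2+d^2)$.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. The weight $\gamma$ has the signal-to-noise form familiar from optimal linear covariance shrinkage \citep{ledoit}. Here its competitors include nonlinear estimators, and estimators that never form a covariance matrix.

Let $n(\varepsilon)$ be the least $n$ with $\mathcal R(n,d,\delta)\le\varepsilon^2$.

\begin{corollary}\label{cor:threshold}
If $d\to\infty$, $\varepsilon\to0$ and $\delta^2/(2\varepsilon^2)\to\lambda\in[0,\infty)$, then
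\[
n(\varepsilon)\sim\frac{2d}{(1-\lambda)\varepsilon^2}\quad\text{if }\lambda<1,\qquad
n(\varepsilon)\sim\frac{(\lambda-1)d^2}{2\lambda\varepsilon^2}\quad\text{if }\lambda>1 .
\]
\end{corollary}

Indeed, Theorem~\ref{thm:minimax} gives $\mathcal R/\varepsilon^2\to2/c+\lambda$ when $n\sim cd/\varepsilon^2$, and $\mathcal R/\varepsilon^2\to\lambda/(1+2c\lambda)$ when $n\sim cd^2/\varepsilon^2$. The corollary follows because $\mathcal R$ is non-increasing in $n$. Thus no estimator escapes the quadratic cost once $\delta$ exceeds $\sqrt2\,\varepsilon$ by a fixed factor. This lower bound carries over to every larger class, including the class of all Gaussian laws.

\section{Examples}\label{sec:ex}

\subsection{Published tuning results}

For exactly whitened Gaussian summaries, \eqref{eq:indep} gives
\begin{equation}\label{eq:rule}
\bar V=2d+\tfrac12\gamma^2d(d-1).
\end{equation}
\citet{priddle} tuned $n$ by simulation in five models, aiming at a standard deviation in $[1,2]$. Table~\ref{tab} evaluates $(\bar V/n)^{1/2}$ from \eqref{eq:rule} at the values they report. All ten predictions fall in the target range, with no fitted constant. This is only an illustration, since each value was tuned for a single data set and the last two models are not Gaussian.

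\begin{table}[h]
\centering
\begin{tabular}{lrrrrr}
\hline
 & & \multicolumn{2}{c}{$\gamma=1$} & \multicolumn{2}{c}{$\gamma=0$}\\
Model & $d$ & $n$ & predicted s.d. & $n$ & predicted s.d.\\
\hline
MA(2) & 200 & 10\,000 & 1.42 & 180 & 1.49\\
AR(1) & 200 & 6\,000 & 1.84 & 160 & 1.58\\
Normal & 200 & 8\,000 & 1.59 & 170 & 1.53\\
Toad movement & 48 & 500 & 1.56 & 44 & 1.48\\
Cell spreading & 21 & 150 & 1.30 & 15 & 1.67\\
\hline
\end{tabular}
\caption{Predicted standard deviations at the simulation sizes of \citet{priddle}. For the toad model, $44$ is the upper value they report across whitening methods.}\label{tab}
\end{table}

\subsection{A multivariate $t$ model}\label{sec:t}

Let the summaries be multivariate $t$ with $\nu>24$ degrees of freedom, whitened exactly so that $\Sigma=I$. Every projection is a scaled $t_\nu$ variable, so Assumption~\ref{ass} holds with constants free of $d$. For $j\ne k$ we have $\Cov(x_j^2,x_k^2)=2/(\nu-4)$. At $\gamma=0$, \eqref{eq:V0} then gives $\bar V\ge d(d-1)/(\nu-4)^2$. By Corollary~\ref{cor:iff}, the variance diverges throughout the range $d\le n=o(d^2)$. The covariance is exactly diagonal, yet the cost is quadratic. By spherical symmetry, this holds for every choice of whitening matrix.

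\section{Discussion}

We have determined how the noise in the log synthetic likelihood depends on the dimension, the shrinkage level, the residual correlation and the higher moments of the summaries. For nearly Gaussian summaries, \eqref{eq:rule} gives a starting value for $n$ or $\gamma$. For other summaries, \eqref{eq:V0} suggests examining the correlations of the squared whitened statistics before relying on linear scaling.

Our results concern independent simulations at one parameter value. They do not bound the mixing time of a sampler. The lower bounds do not apply to methods that share information across parameter values, such as correlated synthetic likelihoods \citep{picchini}. The optimal $\gamma$ in Theorem~\ref{thm:minimax} depends on $\delta$, and we have not studied choosing it from the simulations.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In this appendix $\lesssim$ hides constants depending only on $K$ and $\alpha$. For a random vector or matrix, $\Lp{\cdot}{p}$ is the $L^p$ norm of its Euclidean or Frobenius norm. The hypothesis on $n$ gives both $n\ge C\sqrt d$ and $n\ge C\gamma d$, with $C$ as large as we need.

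\subsection{Normalisation}

The vectors $\xi_i=P^{-1/2}x^{(i)}$ are copies of a fixed orthogonal transform of $\xi$, so they have the same $K,\alpha,\beta$. Let $\bar\xi$ and $S$ be their sample mean and covariance. Then
\begin{equation}\label{eq:U}
S=\frac1n\sum_i\xi_i\xi_i^\top-U,\qquad U=\frac1{n(n-1)}\sum_{i\ne j}\xi_i\xi_j^\top .
\end{equation}
Put $w=A^{-1/2}z$ and $B=A^{-1/2}P^{1/2}$, which is symmetric because $A$ and $P$ commute. An eigenvalue $\lambda$ of $P$ corresponds to the eigenvalue $\lambda/(\gamma\lambda+1-\gamma)$ of $B^2$. This function is concave, equals $1$ at $\lambda=1$, and is at most $\max(1,\lambda)$. Since $\tr P=d$ and $\gamma B^2+(1-\gamma)A^{-1}=I$,
\begin{equation}\label{eq:B}
\tr B^2\le d,\qquad \|B\|^2\le\kappa,\qquad \gamma\|B\|^2\le1,\qquad(1-\gamma)\|A^{-1}\|\le1 .
\end{equation}
Also $|Bw|^2=u^\top Pu$ and $|w|^2=\gamma u^\top Pu+(1-\gamma)|u|^2$, so
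\begin{equation}\label{eq:w}
\gamma|Bw|^2\le\sqrt\Lambda,\qquad(1-\gamma)|u|_\infty^2\le\sqrt\Lambda,\qquad|w|^2\le\sqrt\Lambda+\sqrt{d\Lambda}\le2\Lambda .
\end{equation}
Define a linear map and its adjoint by
\begin{align*}
\cL(Z)&=\gamma BZB+(1-\gamma)A^{-1/2}\diag(P^{1/2}ZP^{1/2})A^{-1/2},\\
\cL^*(Y)&=\gamma BYB+(1-\gamma)P^{1/2}\diag(A^{-1/2}YA^{-1/2})P^{1/2}.
\end{align*}
The map $\cL$ preserves the semidefinite order, and $\cL(I)=I$. Let
\[
f(m,X)=-\tfrac12\log\det X-\tfrac12(w-m)^\top X^{-1}(w-m),
\]
and set $m_n=B\bar\xi$, $X_n=\cL(S)$ and $G=\cL^*(ww^\top-I)$. A change of variables gives
\begin{equation}\label{eq:rep}
\hat\ell_\gamma-\ell_\gamma=f(m_n,X_n)-f(0,I),\qquad
g(x^{(i)})=w^\top B\xi_i+\tfrac12\langle G,\xi_i\xi_i^\top-I\rangle .
\end{equation}

We bound $\cL^*$ through the seminorm
\[
N(Y)=\sqrt\gamma\,\|BYB\|_F+\sqrt\kappa\,(1-\gamma)\|\diag(A^{-1/2}YA^{-1/2})\|_F .
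\]
The Schur product theorem gives $(\kappa I-P)\circ P\succeq0$, that is, $P\circ P\preceq\kappa I$. Hence $\|P^{1/2}DP^{1/2}\|_F\le\sqrt\kappa\|D\|_F$ for diagonal $D$. Together with \eqref{eq:B} and \eqref{eq:w}, this gives, for all $Y$ and $v$,
\begin{align}
\|\cL^*(Y)\|_F&\le N(Y), & |\cL^*(Y)v|&\le\big(\sqrt\gamma|v|+|P^{1/2}v|_\infty\big)N(Y),\label{eq:N1}\\
N(Y)&\le2\sqrt\kappa\|Y\|_F, & N(wv^\top)&=N(vw^\top)\le2\sqrt\kappa\Lambda^{1/4}|v|.\label{eq:N2}
\end{align}
In the same way,
\begin{equation}\label{eq:G}
\|G\|_F\le\gamma|Bw|^2+\sqrt\kappa(1-\gamma)\Big(\sum_ju_j^4\Big)^{1/2}+2\sqrt{\kappa d}\le4\sqrt{\kappa\Lambda}.
\end{equation}
Therefore $V\le2\kappa|w|^2+\frac12\beta\|G\|_F^2\le12\beta\kappa\Lambda$, as claimed.

\subsection{Three lemmas}

\begin{lemma}\label{lem:taylor}
Let $X$ and $X'=X+\Delta$ be positive definite, and put $\hat w=X^{-1}(w-m)$. Then
\begin{multline*}
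\big|f(m+b,X')-f(m,X)-\hat w^\top b-\tfrac12\langle\hat w\hat w^\top-X^{-1},\Delta\rangle\big|\\
\le\tfrac12\|X'^{-1}\|\big(\|X^{-1}\|\|\Delta\|_F^2+|b+\Delta\hat w|^2\big).
\end{multline*}
\end{lemma}

\begin{proof}
By concavity, $\log\det X'-\log\det X$ lies between $\tr(X'^{-1}\Delta)$ and $\tr(X^{-1}\Delta)$. These differ by $\tr(X^{-1}\Delta X'^{-1}\Delta)\le\|X^{-1}\|\|X'^{-1}\|\|\Delta\|_F^2$. With $r=b+\Delta\hat w$ we have $w-m-b=X'\hat w-r$. So the quadratic form in $f(m+b,X')$ equals
$\hat w^\top X\hat w-2\hat w^\top b-\hat w^\top\Delta\hat w+r^\top X'^{-1}r$.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $Z$ be a random symmetric matrix with $\Lp{a^\top Zb}{12}\le\tau|a||b|$ for all fixed $a,b$. Then, for every fixed $v$,
\[
\Lp{\cL(Z)}{12}\le\tau(\gamma d+\sqrt d),\qquad
\Lp{\cL(Z)v}{12}\le\tau\big(\gamma\sqrt d\,|Bv|+|v|\big).
\]
In particular, $\Lp{\cL(Z)w}{12}\le3\tau\sqrt\Lambda$.
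\end{lemma}

\begin{proof}
Minkowski's inequality gives $\Lp{Y}{12}^2\le\sum_j\Lp{Y_j}{12}^2$, where $Y_j$ runs over the entries of $Y$. So $\Lp{BZB}{12}\le\tau\tr B^2$ and $\Lp{BZBv}{12}\le\tau(\tr B^2)^{1/2}|Bv|$. The columns of $P^{1/2}$ are unit vectors. Thus $D=\diag(P^{1/2}ZP^{1/2})$ satisfies $\Lp{D}{12}\le\tau\sqrt d$ and $\Lp{DA^{-1/2}v}{12}\le\tau|A^{-1/2}v|$. Now apply \eqref{eq:B}. The last claim uses \eqref{eq:w} and $\gamma d\le\sqrt\Lambda$.
\end{proof}

\begin{lemma}\label{lem:inv}
The variable $h=\|X_n^{-1}\|$ satisfies $\Lp{h}{60}\lesssim1$.
\end{lemma}

\begin{proof}
Let $k=\lfloor n/2\rfloor$, $\eta_i=(\xi_{2i}-\xi_{2i-1})/\sqrt2$ and $S'=k^{-1}\sum_{i\le k}\eta_i\eta_i^\top$. The $\eta_i$ are orthonormal contrasts of the sample, so Bessel's inequality gives $(n-1)S\succeq kS'$. Hence $S\succeq S'/2$. The $\eta_i$ are i.i.d.\ with identity covariance, and $\Pr(|v^\top\eta_i|\le t)\le(2Kt)^\alpha$ for unit $v$. In particular, any $d$ of them are almost surely linearly independent.

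\medskip\noindent\textbf{The unshrunk matrix.} Suppose that $k\ge4d$, and put $C_1=4K\cdot16^{1/\alpha}$. We claim that
\begin{equation}\label{eq:tail}
\Pr\{\lambda_{\min}(S')\le t^2\}\le(C_1t)^{\alpha k/2},\qquad t>0.
\end{equation}
A bound of this type is due to \citet{mourtada}. We give a short proof by sample compression \citep{lw}. We may assume $C_1t<1$. On the event in \eqref{eq:tail}, there are a unit vector $v$ and a set $J$ of at least $3k/4$ indices with $|\eta_i^\top v|\le2t$ for $i\in J$. These inequalities define a bounded polytope containing $v$, so it has a vertex $v_*$ with $|v_*|\ge1$. This vertex is determined by $d$ equations $\eta_i^\top v_*=\pm2t$ with $i\in J$.

There are at most $4^k$ ways to choose $J$, these $d$ indices and their signs. Fix one, and condition on the $d$ vectors that determine $v_*$. At least $k/2$ other indices in $J$ must satisfy $|\eta_i^\top v_*|/|v_*|\le2t$. This has probability at most $(4Kt)^{\alpha k/2}$, which proves \eqref{eq:tail}.

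\medskip\noindent\textbf{Case $\gamma\ge1/2$.} Here $k\ge4d$ and $X_n\succeq\lambda_{\min}(S)I$. Integrating \eqref{eq:tail} proves the lemma, since $\alpha k$ is large.

\medskip\noindent\textbf{Case $\gamma<1/2$.} Put $\hat P=P^{1/2}SP^{1/2}$ and $h_0=\max_j1/\hat P_{jj}$. Apply \eqref{eq:tail} in dimension one to each coordinate of $P^{1/2}\eta_i$. This gives $\Pr(h_0\ge2C_1^2y)\le d\,y^{-\alpha k/4}$. Since $n\ge C\sqrt d$, we have $d\le2^{\alpha k/4}$, and so $\Lp{h_0}{120}\lesssim1$. Next,
\[
h=\sup_{v\ne0}\frac{v^\top Av}{v^\top T(\hat P)v}\le\sup_{v\neq0}\frac{\gamma v^\top Pv+(1-\gamma)|v|^2}{\gamma v^\top\hat Pv+|v|^2/(2h_0)} .
\]
As $\|P\|\le d$, we always have $h\le2dh_0$. Splitting according to whether $\gamma v^\top Pv\le|v|^2$ also gives
\[
h\le4h_0+\sup_{v\in\mathcal E}\frac{2}{v^\top\hat Pv},\qquad\mathcal E=\{v:v^\top Pv=1,\ |v|^2\le\gamma\},
\]
where the supremum is zero if $\mathcal E$ is empty.

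We use Mendelson's inequality in the form of \citet[Proposition~5.1]{tropp}. Let $\varphi_1,\dots,\varphi_k$ be i.i.d.\ vectors, let $\epsilon_i$ be independent random signs, and let $t,y>0$. With probability at least $1-e^{-y^2/2}$,
\[
\inf_{v\in\mathcal E}\Big\{\sum_i(\varphi_i^\top v)^2\Big\}^{1/2}
\ge t\sqrt k\inf_{v\in\mathcal E}\Pr(|\varphi_1^\top v|\ge2t)-2\,\E\sup_{v\in\mathcal E}\frac{1}{\sqrt k}\sum_i\epsilon_i\varphi_i^\top v-ty .
\]
Take $\varphi_i=P^{1/2}\eta_i$, $(4Kt)^\alpha=1/2$ and $y=\sqrt k/8$. The probability on the right is at least $1/2$. The expectation is at most $\sqrt{\gamma d}\le t\sqrt k/16$, because $n\ge C\gamma d$. Thus $v^\top\hat Pv\ge t^2/32$ on $\mathcal E$, outside an event of probability at most $e^{-k/128}$. By H\"older's inequality and $k\ge\sqrt d$,
\[
\Lp{h}{60}\lesssim1+d\,\Lp{h_0}{120}\,(e^{-k/128})^{1/120}\lesssim1 .\qedhere
\]
\end{proof}

\subsection{The remainder}

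Let $f_2(m,X)=f(m,X)-f(0,I)-w^\top m-\frac12\langle ww^\top-I,X-I\rangle$. By \eqref{eq:U} and \eqref{eq:rep},
\[
R_n=R_{1n}+R_{2n},\qquad R_{1n}=-\tfrac12\langle G,U\rangle,\qquad R_{2n}=f_2(m_n,X_n).
\]

\noindent\textbf{(1) The term $R_{1n}$.} The variables $\xi_i^\top G\xi_j$, $i<j$, are centred and uncorrelated. Hence $\E R_{1n}^2=\|G\|_F^2/\{2n(n-1)\}\lesssim\kappa\Lambda/n^2$ by \eqref{eq:G}. Since $1\le\kappa\le d\le\Lambda$, this is within both bounds of the theorem.

\medskip\noindent\textbf{(2) The second moment of $R_{2n}$.} We have
\[
(n-1)(S-I)=\sum_i(\xi_i\xi_i^\top-I)-n\bar\xi\bar\xi^\top+I.
\]
By Rosenthal's inequality, Lemma~\ref{lem:mom} therefore applies to $S-I$ with $\tau\lesssim n^{-1/2}$. Likewise $\Lp{m_n}{24}\lesssim(\tr B^2/n)^{1/2}$. With $r_n=m_n+(X_n-I)w$, we obtain
\begin{equation}\label{eq:first}
\Lp{X_n-I}{12}+\Lp{r_n}{12}\lesssim\sqrt{\Lambda/n}.
\end{equation}
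Lemma~\ref{lem:taylor} at $(0,I)$ gives $|R_{2n}|\le\frac12h(\|X_n-I\|_F^2+|r_n|^2)$. Part (a) follows from \eqref{eq:first}, Lemma~\ref{lem:inv} and H\"older's inequality.

\medskip\noindent\textbf{(3) The variance of $R_{2n}$.} Let $\cF=\sigma(\xi_1,\dots,\xi_{n-1})$, $m=\E(m_n\mid\cF)$ and $X=\E(X_n\mid\cF)$. The Efron--Stein inequality and symmetry give
\begin{equation}\label{eq:ES}
\Var R_{2n}\le n\,\E\Var(R_{2n}\mid\cF)\le n\,\E\{f_2(m_n,X_n)-f_2(m,X)\}^2 .
\end{equation}
Let $\bar\xi_-$ be the mean of $\xi_1,\dots,\xi_{n-1}$. By \eqref{eq:U}, the increments are
\[
b=m_n-m=\frac{B\xi_n}{n},\qquad\Delta=X_n-X=\frac{\cL(Z_1)-\cL(Z_2)}{n},
\]
where $Z_1=\xi_n\xi_n^\top-I$ and $Z_2=\xi_n\bar\xi_-^\top+\bar\xi_-\xi_n^\top$. Put $\hat w=X^{-1}(w-m)$ and $e=\hat w-w=-X^{-1}\E(r_n\mid\cF)$. The function $X\mapsto\|X^{-1}\|$ is convex on positive-definite matrices. So conditional Jensen, Lemma~\ref{lem:inv} and \eqref{eq:first} yield
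\begin{equation}\label{eq:cond}
\big\|\,\|X^{-1}\|\,\big\|_{L^{60}}\lesssim1,\qquad\Lp{I-X^{-1}}{10}+\Lp{e}{10}\lesssim\sqrt{\Lambda/n}.
\end{equation}
Lemma~\ref{lem:taylor} at $(m,X)$ gives $f_2(m_n,X_n)-f_2(m,X)=D_1+D_2$, where
\begin{gather*}
D_1=e^\top b+\tfrac12\langle Y,\Delta\rangle,\qquad Y=we^\top+ew^\top+ee^\top+I-X^{-1},\\
|D_2|\le\tfrac12h\big(\|X^{-1}\|\|\Delta\|_F^2+|b+\Delta w+\Delta e|^2\big).
\end{gather*}

To bound $D_1$, write
\[
nD_1=(Be)^\top\xi_n+\tfrac12\langle\cL^*(Y),Z_1\rangle-\xi_n^\top\cL^*(Y)\bar\xi_- .
\]
Here $e$, $Y$ and $\bar\xi_-$ are $\cF$-measurable. By \eqref{eq:N1} and the definition of $\beta$,
\[
n\{\E(D_1^2\mid\cF)\}^{1/2}\le\sqrt\kappa|e|+(\sqrt\beta+\omega)N(Y),\qquad
\omega=\sqrt\gamma|\bar\xi_-|+|P^{1/2}\bar\xi_-|_\infty .
\]
We have $\Lp{\omega}{24}\lesssim\sqrt{\gamma d/n}+d^{1/24}/\sqrt n\lesssim1$. By \eqref{eq:N2},
\[
N(Y)\lesssim\sqrt\kappa\big(\Lambda^{1/4}|e|+|e|^2+\|I-X^{-1}\|_F\big).
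\]
H\"older's inequality and \eqref{eq:cond} now give
\begin{equation}\label{eq:D1}
n\Lp{D_1}{2}\lesssim\sqrt{\beta\kappa}\,\big(\Lambda^{3/4}/\sqrt n+\Lambda/n\big).
\end{equation}

To bound $D_2$, apply Lemma~\ref{lem:mom} to $Z_1$ with $\tau\lesssim1$ and to $Z_2$ with $\tau\lesssim n^{-1/2}$. Together with $\Lp{B\xi_n}{12}\lesssim\sqrt d$, this gives
\[
\Lp{\Delta}{12}+\Lp{b+\Delta w}{12}\lesssim\sqrt\Lambda/n .
\]
It remains to treat $\Delta e$. Since $Z_1$ is independent of $e$, the same lemma applied conditionally gives $\Lp{\cL(Z_1)e}{10}\lesssim(\sqrt{\gamma d}+1)\Lp{e}{10}$. For $Z_2$, H\"older's inequality gives $\Lp{\cL(Z_2)e}{5}\lesssim\sqrt{d_\gamma/n}\,\Lp{e}{10}$. Both prefactors are $\lesssim\sqrt n$ by the hypothesis on $n$, so $\Lp{\Delta e}{5}\lesssim\sqrt\Lambda/n$. As $1/60+2/5<1/2$, we conclude that $\Lp{D_2}{2}\lesssim\Lambda/n^2$. Inserting this bound and \eqref{eq:D1} into \eqref{eq:ES} proves (b). \qed

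\section{Proofs of Corollaries \ref{cor:law} and \ref{cor:iff}}\label{app:cor}

Now $z$ is an independent copy of $x$, and $L^p$ norms average over both. Thus $\bar V=\Lp{g}{2}^2$, and Minkowski's inequality gives
\begin{equation}\label{eq:avg}
|\bar\sigma-(\bar V/n)^{1/2}|\le\{\E\Var(R_n\mid z)\}^{1/2}.
\end{equation}
Let $H(x)$ be the centred vector with entries $x_j$, $(x_j^2-1)/\sqrt2$ and $\sqrt\gamma(x_jx_k-P_{jk})$ for $j<k$. Put
\[
g_0=H(z)^\top H(x)=z^\top x+\tfrac12\langle zz^\top-P,T(xx^\top-P)\rangle .
\]
By independence,
\begin{equation}\label{eq:g0}
\Lp{g_0}{2}^2=\|\Cov H(x)\|_F^2\ge\|P\|_F^2\ge d .
\end{equation}
If $P=I$ or $\gamma=0$, then $g=g_0$. Listing the entries of $\Cov H(x)$ in these two cases gives \eqref{eq:indep} and \eqref{eq:V0}.

\medskip\noindent\textbf{Corollary \ref{cor:iff}.} For $\gamma=0$ we have $\Lambda=d+\sum_jz_j^4$, so $\Lp{\Lambda}{2}\le(1+K^4)d$. Apply \eqref{eq:avg} and Theorem~\ref{thm:main}(a).

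\medskip\noindent\textbf{Corollary \ref{cor:law}.} Constants may now depend on $M$ as well. With $\zeta=P^{-1/2}z$ we have $u^\top Pu=|B^2\zeta|^2$, whose $L^4$ norm is at most $K^2\tr B^4\le K^2\kappa d$. Also $(1-\gamma)\Cov(u)=(1-\gamma)A^{-1}B^2\preceq\kappa I$. Hence
\begin{equation}\label{eq:Lam}
\Lp{\Lambda}{2}\lesssim d_\gamma .
\end{equation}
Theorem~\ref{thm:main} now gives $\bar V\lesssim d_\gamma$, and bounds \eqref{eq:avg} by a multiple of $d_\gamma^{3/4}/n$. It remains to show that $\bar V\gtrsim d_\gamma$. We use the bound
\begin{equation}\label{eq:quad}
\Lp{a^\top x+\tfrac12\langle Y,xx^\top-P\rangle}{2}\lesssim|a|+\|Y\|_F
\end{equation}
for fixed $a$ and symmetric $Y$, which holds because $\beta\kappa\le M$.

First write $g=\frac\gamma2\{(u^\top x)^2-u^\top Pu\}+g_1$. With $\xi_1=P^{-1/2}x$,
\[
g_1=u^\top x+\tfrac12(1-\gamma)\langle\diag(uu^\top),xx^\top-P\rangle-\tfrac12\langle\cL^*(I),\xi_1\xi_1^\top-I\rangle .
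\]
The moment bounds above, \eqref{eq:quad} and $\|\cL^*(I)\|_F\le2\sqrt{\kappa d}$ give $\Lp{g_1}{2}\lesssim\sqrt d$. For unit $v$, Assumption~\ref{ass} gives $\Pr\{|(v^\top\xi_1)^2-1|\le t\}\le2(Kt)^\alpha$, so $\Var\{(v^\top\xi_1)^2\}\gtrsim1$. Since $A\preceq\kappa I$, we also have $\E u^\top Pu=\tr B^4\ge d/\kappa^2$. Therefore $\Lp{g}{2}\ge c\gamma d-C'\sqrt d$ for constants $c,C'>0$. This proves the claim when $\gamma\sqrt d\ge L$, for a large enough constant $L$.

Now suppose that $\gamma\sqrt d<L$, with $d$ so large that $\gamma\le1/2$. Then $d_\gamma\lesssim d$ and $\|A^{-1}-I\|\le2\gamma\kappa$. We have
\[
g-g_0=(u-z)^\top x+\tfrac12\big\langle T(uu^\top-zz^\top)+\gamma(P-I)+T(I-A^{-1}),\ xx^\top-P\big\rangle .
\]
Each entry of $u-z$ has $L^4$ norm $\lesssim\gamma$, so each entry of $uu^\top-zz^\top$ has $L^2$ norm $\lesssim\gamma$. Applying \eqref{eq:quad} given $z$ yields $\Lp{g-g_0}{2}\lesssim\gamma\sqrt{d_\gamma}\lesssim1$. By \eqref{eq:g0}, $\bar V\ge d/4\gtrsim d_\gamma$ for $d\ge d_0$. \qed

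\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}

\noindent\textbf{Exact variances.} An invertible affine map of the summaries changes $\hat\ell_1$ by a constant, so take $\mu=0$ and $\Sigma=I$. The Wishart matrix $(n-1)\Sigma_n$ is rotation invariant and independent of $\mu_n$. Condition on $\mu_n$ and rotate $s_y-\mu_n$ onto the last axis. The Bartlett decomposition then gives
\[
-2\hat\ell_1\overset{d}{=}\text{constant}+\sum_{i=1}^d\log U_i+\frac{(n-1)Y}{U_d},
\]
where $U_i\sim\chi^2_{n-i}$ and $Y=|s_y-\mu_n|^2$ are all independent. The mean of $Y$ is $a=Q+d/n$ and its variance is $b=4Q/n+2d/n^2$. With $\nu=n-d$,
\[
\E U_d^{-1}=\frac1{\nu-2},\quad \E U_d^{-2}=\frac1{(\nu-2)(\nu-4)},\quad\Cov(\log U_d,U_d^{-1})=-\frac2{(\nu-2)^2},
\]
and $\Var\log U_i=\psi_1\{(n-i)/2\}$. Hence
\[
\Var\hat\ell_1=\frac14\sum_{i=1}^d\psi_1\Big(\frac{n-i}2\Big)+\frac{(n-1)^2a^2}{2(\nu-2)^2(\nu-4)}+\frac{(n-1)^2b}{4(\nu-2)(\nu-4)}-\frac{(n-1)a}{(\nu-2)^2}.
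\]
Collecting powers of $Q$ gives $F_{n,d}(Q)$. For diagonal $\Sigma$, $\hat\ell_0$ is a sum of $d$ independent one-dimensional estimators, which gives the second formula.

\medskip\noindent\textbf{Comparison.} The coefficients of $Q$ and $Q^2$ in $F_{n,d}$ are positive and increase with $d$. Also $Q=\sum_jz_j^2$ and $Q^2\ge\sum_jz_j^4$. So it suffices to show that $F_{n,d}(0)>dF_{n,1}(0)$. We have
\begin{equation}\label{eq:diff}
F_{n,d}(0)-dF_{n,1}(0)=\frac14\sum_{i=1}^d\Big\{\psi_1\Big(\frac{n-i}2\Big)-\psi_1\Big(\frac{n-1}2\Big)\Big\}-\frac{d(n-1)}{2n}\{\phi(d)-\phi(1)\},
\end{equation}
where $\phi(t)=q/\{y^2(y-2)\}$, with $y=n-t-2$ and $q=2y-n-1-2/n$. Since $-\psi_1'(t)=2\sum_{k\ge0}(t+k)^{-3}\ge t^{-2}$, the first term in \eqref{eq:diff} is at least $d(d-1)/\{4(n-1)^2\}$.

For $t\in[1,d]$ we have $3\le y\le n-3$, so $q<y-4$, and
\[
\phi'(t)=\frac{q\{2/y+1/(y-2)\}-2}{y^2(y-2)} .
\]
The numerator is less than $1$. It can be positive only if $3q>2(y-2)$, which forces $y>8$ and $y>3(n-1)/4$. Thus $\phi'(t)\le1/\{2(n-1)^2\}$ on $[1,d]$. The term subtracted in \eqref{eq:diff} is therefore at most $d(d-1)/\{4n(n-1)\}$, and \eqref{eq:diff} is positive. \qed

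\section{Proof of Theorem \ref{thm:minimax}}\label{app:minimax}

Write $\rho=2d/n+\delta^2d^2/\{2(n\delta^2+d^2)\}$, and note that $\rho\to0$.

\medskip\noindent\textbf{Upper bound.} For the stated $\gamma$,
\[
\rho=\frac{2d+\gamma^2d^2/2}{n}+\frac{(1-\gamma)^2\delta^2}{2}.
\]
So $d_\gamma/n\le2\rho$, and Theorem~\ref{thm:main} applies. By part (a) and \eqref{eq:Lam}, $\E R_n^2=\mathcal O(\rho^2)=o(\rho)$. All estimates here are uniform over $\mathcal G(\delta)$.

With $\zeta=P^{-1/2}z\sim\cN(0,I)$, the bias is
\[
\ell_\gamma-\ell_1=\tfrac12\log\det B^2-\tfrac12\zeta^\top(B^2-I)\zeta .
\]
The matrix $B^2-I=(1-\gamma)A^{-1}(P-I)$ has Frobenius norm at most $(1-\gamma)\delta/(1-\delta)$. The bias has variance $\frac12\|B^2-I\|_F^2$ and mean $\mathcal O(\|B^2-I\|_F^2)$. Thus $\E(\ell_\gamma-\ell_1)^2\le\{1+o(1)\}(1-\gamma)^2\delta^2/2$.

For Gaussian $x$,
\[
V=u^\top Pu+\tfrac12\|P^{1/2}T(uu^\top-A^{-1})P^{1/2}\|_F^2\le(1+\delta)^2\big\{|u|^2+\tfrac12\|T(uu^\top-A^{-1})\|_F^2\big\}.
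\]
The vector $u$ is centred Gaussian, and both $\Cov(u)$ and $A^{-1}$ are within $\mathcal O(\delta)$ of $I$ in operator norm. Hence $\E\{u_ju_k-(A^{-1})_{jk}\}^2=1+\mathbf 1_{j=k}+\mathcal O(\delta)$, and $\bar V\le\{1+o(1)\}(2d+\gamma^2d^2/2)$. The bias is orthogonal to $\sum_ig(x^{(i)})$, because the latter has mean zero given $z$. It follows that $\E(\hat\ell_\gamma-\ell_1)^2\le\{1+o(1)\}\rho$.

\medskip\noindent\textbf{Lower bound: a submodel.} Let $p_0$ be the $\cN(0,I)$ density. Let $H(x)$ have entries $x_j$, $(x_j^2-1)/\sqrt2$ and $x_jx_k$ for $j<k$, which are orthonormal under $p_0$. Consider
\[
p_a=\exp\{a^\top H-\Psi(a)\}\,p_0,\qquad a=(a',a''),
\]
where $a'\in\R^{2d}$ multiplies the first two groups of entries and $a''\in\R^{d(d-1)/2}$ the third. Fix $\eta\in(0,1)$ and restrict to
\begin{equation}\label{eq:balls}
|a'|\le r_1=(d/n)^{1/4},\qquad|a''|\le r_2=(1-\eta)\delta/\sqrt2 .
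\end{equation}
Then $|a|\to0$, and the estimates below are uniform over \eqref{eq:balls}.

Write $a^\top H(x)=b^\top x+\frac12(x^\top Zx-\tr Z)$ with $Z$ symmetric, so that $|a|^2=|b|^2+\frac12\|Z\|_F^2$. Let $Z_0=\diag(Z)$. The law $p_a$ is Gaussian with covariance $\Sigma=(I-Z)^{-1}$, and
\[
\Sigma-(I-Z_0)^{-1}=\Sigma(Z-Z_0)(I-Z_0)^{-1},\qquad\|Z-Z_0\|_F=\sqrt2|a''| .
\]
Its correlation matrix therefore satisfies $\|P-I\|_F\le\{1+o(1)\}\sqrt2|a''|$, so eventually $p_a\in\mathcal G(\delta)$. Moreover,
\[
\Psi(a)=\tfrac12b^\top(I-Z)^{-1}b-\tfrac12\log\det(I-Z)-\tfrac12\tr Z=\mathcal O(|a|^2)
\]
for $|a|\le1/2$, with a universal constant. Since $\int(p_a/p_0)^jp_0=e^{\Psi(ja)-j\Psi(a)}$ for $j=\pm1,\pm2$, both $p_a/p_0$ and $p_0/p_a$ tend to $1$ in $L^2(p_0)$. By Gaussian hypercontractivity, the $L^4(p_0)$ norm of a quadratic polynomial is at most three times its $L^2(p_0)$ norm. The Cauchy--Schwarz inequality then gives
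\begin{equation}\label{eq:hyper}
\sup_{|c|=1}\int(c^\top H)^2(p_a/p_0)^{\pm1}p_0\le1+o(1).
\end{equation}

\noindent\textbf{Lower bound: reduction to estimating $a$.} Given an estimator $\tilde\ell$ with finite maximal risk, define
\[
\hat a=\int\{\tilde\ell(s_1,\dots,s_n,x)-\log p_0(x)\}H(x)p_0(x)\,dx .
\]
By orthonormality, $\hat a-a=\int(\tilde\ell-\log p_a)Hp_0$. Apply the Cauchy--Schwarz inequality to $c^\top(\hat a-a)$ and use \eqref{eq:hyper} with exponent $-1$. This gives $|\hat a-a|^2\le\{1+o(1)\}\int(\tilde\ell-\log p_a)^2p_a$. Averaging over the simulations,
\begin{equation}\label{eq:red}
\E_a|\hat a-a|^2\le\{1+o(1)\}\,\E_a(\tilde\ell-\ell_1)^2 .
\end{equation}
Projecting $\hat a$ onto the convex set \eqref{eq:balls} only reduces its error, so we may assume that it is bounded.

\medskip\noindent\textbf{Lower bound: the Bayes risk.} Give the two blocks independent priors. For a block of dimension $k$ and radius $r$, use the density $\pi(v)\propto(1-|v|^2/r^2)_+^m$ with $m=2+\sqrt k$. Under this density $Y=|v|^2/r^2$ is $\mathrm{Beta}(k/2,m+1)$, so
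\[
J=\E|\nabla\log\pi|^2=\frac{4m^2}{r^2}\,\E\frac{Y}{(1-Y)^2}=\frac{mk(k+2m)}{(m-1)r^2}=\{1+o(1)\}\frac{k^2}{r^2}.
\]
The prior is continuously differentiable with compact support. The van Trees inequality \citep{gill} therefore bounds the Bayes squared error of the block below by $k^2/(\mathcal I+J)$, where $\mathcal I$ is the prior mean of the sum of the Fisher informations of its $k$ coordinates. Each of these informations equals $n\Var_aH_j$, which is at most $\{1+o(1)\}n$ by \eqref{eq:hyper}. The block thus contributes at least $\{1-o(1)\}(n/k+r^{-2})^{-1}$.

For $(k,r)=(2d,r_1)$ this is $\{1-o(1)\}2d/n$. For $(k,r)=(d(d-1)/2,r_2)$ it is at least
\[
\{1-o(1)\}(1-\eta)^2\frac{\delta^2d^2}{2(n\delta^2+d^2)} .
\]
If $\delta=0$, the second block is omitted. Adding the contributions and using \eqref{eq:red} gives $\liminf\mathcal R/\rho\ge(1-\eta)^2$. Letting $\eta\to0$ completes the proof. \qed

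\end{document}
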